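# Langevin Posterior Sampling with Logarithmic Communication and Polylogarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling can be run in large Markov decision processes (MDPs) by drawing models with Langevin dynamics and changing the policy only rarely. For average-reward MDPs with smooth log-concave likelihoods and priors, Karbasi, Kuang, Ma and Mitra (2023) give a Bayesian regret bound of $O(\sqrt T\log T)$ with $O(\log T)$ policy switches. We improve this bound to $O(\log^3T)$, with the same switching schedule and fewer assumptions. No mixing, gap or curvature condition is required. We also prove an $\Omega(\log^3T)$ lower bound for every learner on instances satisfying all of their assumptions, so the optimal worst-case order is $\Theta(\log^3T)$. Under uniform mixing, the upper bound becomes $O(\log T)$. Finally, $\Theta(\log T/\log\log T)$ batches are necessary and sufficient for polylogarithmic regret.

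## 1 Introduction

| Result | Setting | Bayesian regret | # of batches |
|---|---|---|---|
| Theocharous et al. (2017) | scalar parameter, exact sampling | $O(\sqrt T\log T)$ | $O(\log T)$ |
| Karbasi et al. (2023), Theorem 4 | vector parameter, Langevin sampling | $O(\sqrt T\log T)$ | $O(\log T)$ |
| This paper, Theorem 2 | same, with fewer assumptions | $O(\log^3T)$ | $O(\log T)$ |
| This paper, Theorem 2 | also with mixing time $\tau$ | $O(\log^2(2\tau)\log T)$ | $O(\log T)$ |
| This paper, Theorem 3 | any learner | $\Omega(\log^3T)$ | unrestricted |
| This paper, Theorems 2 and 4 | fixed batch budget | $\widetilde\Theta(T^{1/K})$ | $K$ |

*Table 1: Dependence on the horizon $T$ in parameterized average-reward MDPs.*

Posterior sampling for reinforcement learning (PSRL) draws a model from the posterior and follows a policy that is optimal for that model. Two costs limit its use: the posterior is usually intractable, and each new policy needs a round of communication. Karbasi et al. (2023) address both with *Langevin PSRL* (LPSRL). Their main theorem for general parameterizations bounds its Bayesian regret by $O(\sqrt T\log T)$, which they describe as order-optimal.

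The usual $\sqrt T$ lower bounds do not apply in this setting. They concentrate the prior on models at distance $T^{-1/2}$ from one another, which a smooth prior cannot do. A faster rate is nevertheless hard to prove. The standard simulation lemma charges a loss of order $\epsilon$ per step for a parameter error $\epsilon$. Second-order versions normally use mixing or curvature, whereas here only the span of the optimal bias function is bounded.

We show that bounded span is enough. Our contributions are as follows.

- **A second-order simulation lemma.** On average over a smooth prior, a parameter error $\epsilon$ costs $O(\epsilon^2)$ per step, up to a squared logarithm (Lemma 1).
- **An exponentially smaller regret bound.** LPSRL has Bayesian regret $O(\log^3T)$ with $O(\log T)$ policy switches and Langevin iterations (Theorem 2). We use two of the six numbered assumptions of Karbasi et al.
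- **Lower bounds.** No learner improves on $\log^3T$, even with a scalar parameter and Gaussian transitions on the real line (Theorem 3). Our trade-off between regret and batches is optimal up to logarithmic factors (Theorem 4).

## 2 Problem Setting

### 2.1 Infinite-horizon Markov Decision Processes

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel. The reward function $\mathcal R$ is known, and the initial state $s_1$ is fixed. The next state has a positive density $p(\cdot\mid s,a,\theta^*)$ with respect to a base measure that may depend on $(s,a)$. The unknown parameter $\theta^*\in\mathbb R^d$ is drawn from a known prior density $\lambda$.

Write $\mathrm{sp}(f)=\sup f-\inf f$, and call a function *$L$-smooth* if its gradient is $L$-Lipschitz. We assume the following.

- **Assumption A.** For each $\theta$ there are $J(\theta)\in\mathbb R$ and $h_\theta$ with $\mathrm{sp}(h_\theta)\le H$ such that
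$$J(\theta)+h_\theta(s)=\max_{a}\big\{\mathcal R(s,a)+\mathbb E_{s'\sim p(\cdot\mid s,a,\theta)}h_\theta(s')\big\}.$$
A maximizer is denoted $\pi_\theta(s)$. All these maps are jointly Borel.
- **Assumption B.** $\log p(s'\mid s,a,\theta)$ is $L$-smooth and $m$-strongly concave in $\theta$.
- **Assumption C.** $\log\lambda$ is concave and $L$-smooth.

Assumption A is the standing Bellman condition of Karbasi et al. Assumptions B and C are their Assumptions 1 and 3, the latter read, as it is worded, as a condition on $\log\lambda$. We do not use their Assumptions 2, 4, 5 and 6. These require strong log-concavity in the next state and Lipschitz properties of the score, of $J$ and of the kernel.

The Bayesian regret is
$$R_B(T)=\mathbb E\sum_{t=1}^T\big(J(\theta^*)-\mathcal R(s_t,a_t)\big).$$
We put $\kappa=L/m$. The letters $c,C$ denote positive universal constants that may change between occurrences.

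Let $P^z_\theta$ be the kernel of the policy $\pi_z$ in the model $\theta$. The *mixing time* $\tau$ is the least integer $n\ge1$ such that $(P_z^z)^n(s,\cdot)$ and $(P_z^z)^n(s',\cdot)$ are within total variation $1/2$ for all $z,s,s'$. We allow $\tau=\infty$.

### 2.2 Batched Interaction

At the start of a batch, the learner sees all past transitions. It then chooses, possibly at random, the length of the batch and a stationary policy $\mathcal S\to\mathcal A$ to follow throughout it.

## 3 Related Work

PSRL goes back to Strens (2000). Bayesian regret bounds of order $\sqrt T$ were obtained by Osband et al. (2013) for episodic MDPs and by Ouyang et al. (2017) for tabular average-reward MDPs. The deterministic doubling schedule is due to Theocharous et al. (2017). The warm-started Langevin sampler with a final Gaussian perturbation is due to Mazumdar et al. (2020), and Karbasi et al. (2023) combined the two. More recently, Jorge et al. (2025) obtained sublinear regret for Langevin PSRL under log-Sobolev conditions. Goo and Hong (2026) studied minimax rates for episodic PSRL under arbitrary priors. These bounds all grow polynomially in $T$.

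Smooth priors are known to give faster rates in bandits (Lai, 1987). The closest precedent is Mersereau et al. (2009), who obtain Bayes risk $O(\log T)$ when all arms are informative about one scalar parameter. In control, fast rates are known for linear-quadratic systems (Mania et al., 2019) and under stability and curvature conditions (Duan and Wainwright, 2024). Gopalan and Mannor (2015) prove instance-dependent logarithmic regret for parameterized MDPs with a recurrent state. We know of no earlier polylogarithmic bound under Assumptions A–C.

Our proof borrows two classical devices. One is to bound a derivative by testing an inequality on both sides of a point, as in Landau's inequality. The other is the dyadic control of the variance of a partial sum by its conditional means, as in Maxwell and Woodroofe (2000) and Peligrad and Utev (2005). We prove the forms we need.

## 4 SGLD for Langevin Posterior Sampling

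Fix an integer $b\ge2$. Batch $k$ starts at time $b^{k-1}$, when $n_k=b^{k-1}-1$ transitions are available. Given $n$ transitions and a nonempty set $I\subseteq[n]$, define
$$U_I(\theta)=-\log\lambda(\theta)-\frac n{|I|}\sum_{t\in I}\log p(s_{t+1}\mid s_t,a_t,\theta).$$
We sample by stochastic gradient Langevin dynamics (SGLD).

> **Algorithm 1: SGLD at the start of batch $k\ge2$**
>
> **Input:** $n=n_k$ transitions, minibatch fraction $\varrho\in(0,1]$, scaling parameter $\gamma>0$.
>
> 1. Set $\eta=1/(2nL)$ and $N=\lceil\kappa\log(4b+4)\rceil$.
> 2. Let $x_0$ minimize $U_{[n]}$ if $k=2$. Otherwise let $x_0=x^{k-1}$.
> 3. For $i=1,\dots,N$, draw a uniform subset $I_i\subseteq[n]$ of size $\lceil\varrho n\rceil$ and a standard Gaussian vector $\xi_i$. Set $x_i=x_{i-1}-\eta\nabla U_{I_i}(x_{i-1})+\sqrt{2\eta}\,\xi_i$.
> 4. Store $x^k=x_N$ and output $\theta^k\sim\mathcal N\big(x^k,(nL\gamma)^{-1}\mathrm{Id}\big)$.

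This is the sampler of Karbasi et al., apart from the initialization, the tuning and the minibatch size. They specify minibatches of constant size, which cannot suffice. Such a sampler reads only $O(\log T)$ observations in total, so it cannot reach accuracy $T^{-1/2}$ even in a Gaussian location model. The choice $\varrho=1$ gives the full-gradient variant that they also mention.

In place of a Wasserstein estimate, we show that the sampling error is dominated by a Gaussian that is independent of $\theta^*$. Let $\mathsf n_v$ be the density of $\mathcal N(0,v\,\mathrm{Id})$. Let $\tilde\lambda$ be the probability density proportional to $\lambda^{d/(d+1)}$, and put
$$D=64(d+1)\kappa^2/\varrho.$$

**Theorem 1 (SGLD domination).** *Under Assumptions B and C, for each $k\ge2$ the joint density of $(\theta^*,\theta^k-\theta^*)$ at $(\theta,u)$ is at most*
$$6(1+\gamma D)^{d/2}\,\tilde\lambda(\theta)\,\mathsf n_{v_k}(u),\qquad v_k=\frac{D+1/\gamma}{n_kL}.$$
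*Moreover, $L\,\mathbb E\|\theta^k-\theta^*\|^2\le(4D+d/\gamma)/n_k$.*

The proof is in Appendix B.

## 5 Batched Langevin Posterior Sampling for RL

Let $V_\ell^z(\theta,s)$ be the expected reward collected by $\pi_z$ over $\ell$ steps of model $\theta$, starting from $s$. Define
$$\mathrm{Reg}_\ell(z,\theta)=\sup_s\big\{\ell J(\theta)-V_\ell^z(\theta,s)\big\}.$$
The following lemma is our main tool. It is proved in Appendix C.

**Lemma 1 (Averaged simulation lemma).** *Suppose Assumption A holds and $\log p$ is $L$-smooth in $\theta$. Let $\nu$ be a probability density on $\mathbb R^d$ whose logarithm is $L$-smooth. For all $u\in\mathbb R^d$ and $\ell\ge1$,*
$$\int\mathrm{Reg}_\ell(z,z+u)\,\nu(z)\,dz\le 6H+CHL\,\ell\,\|u\|^2\log^2\big(2\min\{\ell,\tau\}\big).$$

The idea is a reflection. If $\pi_z$ lost reward at first order in model $z+u$, it would gain at first order in model $z-u$. There it can exceed the optimal total reward by at most $H$, from any starting state. This bounds how much the first-order term depends on the starting state, and that bound takes the place of mixing.

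### 5.1 The LPSRL Algorithm

> **Algorithm 2: LPSRL with growth factor $b$**
>
> For $k=1,2,\dots$:
>
> 1. Draw $\theta^1\sim\lambda$ if $k=1$. Otherwise obtain $\theta^k$ from Algorithm 1.
> 2. Follow $\pi_{\theta^k}$ at times $b^{k-1},\dots,b^k-1$, and then receive the transitions.

For $b=2$ this is the schedule of Karbasi et al. By time $T$ the algorithm has used $K_T=\lfloor\log_bT\rfloor+1$ batches.

### 5.2 Regret under the General Parameterization

**Theorem 2.** *Under Assumptions A–C, Algorithm 2 with $\gamma=1/(dD)$ satisfies, for every $T\ge2$,*
$$R_B(T)\le \frac{CHd^3\kappa^2}{\varrho}\;b\,K_T\,\log^2\big(2\min\{T,\tau\}\big).$$
*In particular, for $b=2$ and $\varrho=1$,*
$$R_B(T)\le CHd^3\kappa^2\log^3T,$$
*with at most $\log_2T+1$ batches and $O(\kappa\log T)$ Langevin iterations.*

**Discussion.** The bound does not involve the sizes of $\mathcal S$ and $\mathcal A$ or the prior-quality term $Q$ of Karbasi et al. With a budget of $K$ batches, taking $b=\lfloor T^{1/K}\rfloor+1$ gives regret $O(KT^{1/K}\log^2T)$. A single policy change therefore already gives $\widetilde O(\sqrt T)$. Taking $b$ of order $\log T$ gives regret $O(\log^4T)$ with $O(\log T/\log\log T)$ batches.

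The choice of $\gamma$ serves only to keep the dependence on $d$ polynomial. Appendix D shows that for $b=2$, every $\gamma>0$ gives both $O(\log^3T)$ regret and
$$R_B(T)\le CH\sqrt{(D+d/\gamma)T}.\tag{1}$$
For $\varrho=1$ and $\gamma=\kappa^{-2}$, the bound (1) is $CH\kappa\sqrt{dT}$. This retains the $\sqrt d$ dependence of the earlier theorem at short horizons.

## 6 Lower Bounds

### 6.1 Optimality of the Regret

**Theorem 3.** *For every $T\ge2$ there is an MDP with $\mathcal S=\mathbb R$, finitely many actions, rewards in $[-1,1]$, prior $\mathcal N(0,1)$, and transitions*
$$s'\sim\mathcal N\big(f(s,a)+\theta^*,1\big)$$
*for a known function $f$, such that Assumption A holds with $H=1$ and every learner satisfies*
$$R_B(T)\ge c\log^3T-1.$$
*The learner may use the full history at every step.*

**Discussion.** This MDP satisfies all six assumptions of Karbasi et al. Their Assumptions 1–4 and 6 hold because the model is a unit-variance Gaussian location family with a standard Gaussian prior. Their Assumption 5, that $J$ is 1-Lipschitz, follows from Lemma A.2(c). Thus $\log^3T$ is the exact worst-case order in their class as well as in ours.

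### 6.2 Optimality of the Communication Cost

**Theorem 4.** *There is an MDP satisfying Assumptions A–C with $d=m=L=1$ and $H=2$ on which every learner with at most $K$ batches satisfies*
$$R_B(T)\ge cK\big((T/2)^{1/K}-1\big)-1.$$

Polylogarithmic regret therefore requires $K=\Omega(\log T/\log\log T)$, which matches Theorem 2. Both lower bounds are proved in Appendix E.

## 7 Conclusion

For average-reward MDPs with bounded span and smooth log-concave likelihoods and priors, the optimal worst-case Bayesian regret is $\Theta(\log^3T)$. Langevin posterior sampling attains it with logarithmic communication. We do not claim that the dependence on $d$ and $\kappa$ is optimal. Like the theorem it improves, our result uses strong concavity, which makes every transition informative about the whole parameter. It does not cover the independent-arm and tabular settings that Karbasi et al. treat separately.

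# Appendices

## A Consequences of the Assumptions

Suprema over states of Borel functions are universally measurable, so all integrals below are well defined.

**Lemma A.1 (Smooth likelihoods).** *Let $(q_\theta)_{\theta\in\mathbb R^d}$ be positive probability densities with $\log q_\theta$ being $L$-smooth in $\theta$. Fix $z$ and let $S=\nabla_\theta\log q_\theta|_{\theta=z}$. For every $u$:*

- *(a) $\mathbb E_{q_z}e^{u\cdot S}\le e^{L\|u\|^2/2}$ and $\mathbb E_{q_z}S=0$.*
- *(b) $\|q_{z+u}-q_z-q_z\,u\cdot S\|_1\le L\|u\|^2$.*
- *(c) $\int q_{z+u}^2/q_z\le e^{L\|u\|^2}$.*
- *(d) $\|q_{z+u}-q_z\|_1\le\sqrt L\|u\|$.*

**Proof.** Smoothness gives $q_{z+u}\ge q_z\exp(u\cdot S-L\|u\|^2/2)$. Integrating proves the first claim of (a). Expanding that claim at $u=0$ proves the second.

Since $e^x\ge1+x$, the function in (b) is at least $-q_zL\|u\|^2/2$. Its integral is zero, so its $L^1$ norm is twice the integral of its negative part. This proves (b).

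For (c), exponentiate and integrate the inequality $2\log q_{z+u}-\log q_z\le\log q_{z+2u}+L\|u\|^2$. Finally, $\mathrm{KL}(q_z\|q_{z+u})\le L\|u\|^2/2$ because $\mathbb E S=0$. Pinsker's inequality gives (d). ∎

Write $\mathbb E^z_{\theta,s}$ for expectation under the chain $P^z_\theta$ started at $s_1=s$.

**Lemma A.2 (Bellman inequalities).** *Under the hypotheses of Lemma 1:*

- *(a) In model $\theta$, any learner collects expected reward at most $\ell J(\theta)+H$ in $\ell$ steps, from any state.*
- *(b) $\big|V_\ell^z(\theta,s)-\ell J(z)-\mathbb E^z_{\theta,s}\sum_{t\le\ell}(P^z_\theta-P^z_z)h_z(s_t)\big|\le H$.*
- *(c) With $\delta=\min\{1,\sqrt L\|\theta-z\|/2\}$, we have $|J(\theta)-J(z)|\le H\delta$ and $\mathrm{Reg}_\ell(z,\theta)\le H+2\ell H\delta$.*
- *(d) For fixed $(z,\theta)$, we have $\mathrm{Reg}_\ell\ge-H$ and $\mathrm{Reg}_\ell-H\le\mathrm{Reg}_{\ell+\ell'}\le\mathrm{Reg}_\ell+\mathrm{Reg}_{\ell'}$.*

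**Proof.** Part (a) follows by telescoping the Bellman inequality for $\theta$. Part (b) follows by telescoping the identity
$$\mathcal R(s,\pi_z(s))=J(z)+h_z(s)-P^z_\theta h_z(s)+(P^z_\theta-P^z_z)h_z(s).$$

Lemma A.1(d) gives $|(P^z_\theta-P^z_z)h_z|\le H\delta$. Combining (a) and (b) and letting $\ell\to\infty$ yields $J(z)-J(\theta)\le H\delta$. Symmetry and another use of (b) prove (c). Part (d) follows from (a) and the Markov property. ∎

## B Analysis of SGLD with Batched Data

**Proof of Theorem 1.** Condition on $\theta^*=\theta$. Put $\alpha=1/(d+1)$ and $Q=\max\lambda/\lambda(\theta)$. One gradient ascent step of size $1/L$ on $\log\lambda$ shows that $\|\nabla\log\lambda(\theta)\|^2\le2L\log Q$.

**Step 1: the noise terms.** Let $S_t$ be the score of transition $t$ at $\theta$, and let $X_I=\sum_{t\in I}S_t/\sqrt{|I|L}$. The sets $I_i$ are independent of the data. Applying Lemma A.1(a) conditionally at successive times gives $\mathbb Ee^{u\cdot X_I}\le e^{\|u\|^2/2}$. The vectors $\xi_i$ satisfy the same inequality.

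Averaging this inequality over $u\sim\mathcal N(0,\alpha\,\mathrm{Id})$ shows that each of these vectors $X$ satisfies
$$\mathbb Ee^{\alpha\|X\|^2/2}\le(1-\alpha)^{-d/2}\le\sqrt e.$$
Call a nonnegative random variable $Z$ *small* if $\mathbb Ee^{\alpha Z^2/2}\le2Q^\alpha$. Then $\|X_I\|$, $\|\xi_i\|$, $\sqrt{2\log Q}$ and $0$ are small. By Jensen's inequality, convex combinations of small variables are small, whatever their dependence. For $|I|\ge\varrho n$ we also have
$$\|\nabla U_I(\theta)\|\le\sqrt{nL/\varrho}\,\big(\|X_I\|+\sqrt{2\log Q}\big).\tag{2}$$

**Step 2: contraction.** Each $U_I$ is $nm$-strongly convex and $2nL$-smooth. Its gradient step is therefore Lipschitz with constant $q=1-1/(2\kappa)$, and
$$\|x_i-\theta\|\le q\|x_{i-1}-\theta\|+\eta\|\nabla U_{I_i}(\theta)\|+\sqrt{2\eta}\,\|\xi_i\|.$$
Put $e_k=x^k-\theta$ and $Y_k=\sqrt{\varrho n_kL}\,\|e_k\|/\kappa$. For $k\ge3$ we have $n_k/n_{k-1}\le b+1$, while $q^N\le1/(2\sqrt{b+1})$. Hence
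$$Y_k\le\frac12Y_{k-1}+\frac1\kappa\sum_{i=1}^Nq^{N-i}\Big(\frac12\|X_{I_i}\|+\frac12\sqrt{2\log Q}+\|\xi_i\|\Big).$$
The coefficients in the sum add up to at most 4.

For $k=2$, strong convexity gives $\|x_0-\theta\|\le\|\nabla U_{[n]}(\theta)\|/(nm)$. By (2), the same recursion then holds with $Y_1$ replaced by $\|X_{[n]}\|+\sqrt{2\log Q}$.

By induction, $Y_k$ is at most a combination of small variables with deterministic nonnegative weights summing to at most 8. Thus $Y_k/8$ is small, which means
$$\mathbb E\Big[\exp\Big(\frac{n_kL\|e_k\|^2}{2D}\Big)\,\Big|\,\theta^*=\theta\Big]\le2Q^\alpha.\tag{3}$$

**Step 3: domination.** For $v,v'>0$, Cauchy–Schwarz gives $\|u\|^2/(v+v')\le\|u-y\|^2/v+\|y\|^2/v'$. Consequently,
$$\mathsf n_v(u-y)\le(1+v'/v)^{d/2}\,\mathsf n_{v+v'}(u)\exp\big(\|y\|^2/(2v')\big).$$
Take $y=e_k$, $v=1/(n_kL\gamma)$ and $v'=D/(n_kL)$. By (3), the conditional density of $\theta^k-\theta^*$ is at most $2Q^\alpha(1+\gamma D)^{d/2}\mathsf n_{v_k}(u)$.

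Let $\theta_0$ be a mode of $\lambda$. Log-concavity gives
$$\lambda(\theta)Q^\alpha=\lambda(\theta_0)^\alpha\lambda(\theta)^{1-\alpha}\le\lambda\big(\alpha\theta_0+(1-\alpha)\theta\big).$$
The right side has integral $(1-\alpha)^{-d}\le e$. Hence $\lambda Q^\alpha\le e\tilde\lambda$, and the density bound follows because $2e\le6$.

Finally, averaging (3) over the prior and applying Jensen's inequality gives $n_kL\,\mathbb E\|e_k\|^2\le2D\log(2e)\le4D$. The independent output noise adds $d/\gamma$. ∎

## C Proof of the Averaged Simulation Lemma

Rescale rewards and parameters so that $H=L=1$. Fix a unit vector $v$. For each $z$, center $h_z$ so that $|h_z|\le1/2$, and define
$$w(s)=\mathbb E_{s'\sim P_z^z(s,\cdot)}\Big[h_z(s')\;v\cdot\nabla_\theta\log p(s'\mid s,\pi_z(s),\theta)\big|_{\theta=z}\Big].$$
By Lemma A.1(a), $w$ does not depend on the centering, and $|w|\le1/2$. Put
$$W_\ell=\sum_{t=1}^\ell w(s_t),\qquad M_\ell(s)=\mathbb E^z_{z,s}W_\ell.$$
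For $\ell=2^j$, define
$$\mu_j(z)=\frac{\mathrm{sp}(M_\ell)}{\sqrt\ell},\qquad\sigma_j(z)=\sup_s\sqrt{\frac{\mathrm{Var}^z_{z,s}(W_\ell)}{\ell}}.$$
A bar denotes an average over $z\sim\nu$. The quantities $\bar\mu_j$ and $\bar\sigma_j$ are finite. They depend on the direction $v$ but not on the size of the perturbation, so we may choose that size separately at each scale.

**Lemma C.1 (Reflection).** *Let $\ell=2^j$, $\epsilon>0$ and $x=\epsilon\sqrt\ell\le1$. Then*
$$x\bar\mu_j\le6+2\sqrt2\,x^2\bar\sigma_j,\tag{4}$$
$$\int\mathrm{Reg}_\ell(z,z+\epsilon v)\,\nu(z)\,dz\le5+2\sqrt2\,x^2\bar\sigma_j.\tag{5}$$

**Proof.** Fix $z$ and write $z_\pm=z\pm\epsilon v$. By Lemma A.1(b),
$$\big|(P^z_{z_\pm}-P^z_z)h_z\mp\epsilon w\big|\le\epsilon^2/2.$$
Iterating Lemma A.1(c) shows that the likelihood ratio of the trajectory under $z_\pm$ against $z$ has variance at most $e^{x^2}-1\le2x^2$. By Cauchy–Schwarz,
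$$\big|\mathbb E^z_{z_\pm,s}W_\ell-M_\ell(s)\big|\le\sqrt2\,x\sqrt\ell\,\sigma_j.$$
Lemma A.2(b) now gives, for every $s$,
$$\big|V_\ell^z(z_\pm,s)-\ell J(z)\mp\epsilon M_\ell(s)\big|\le E,\qquad E:=\tfrac32+\sqrt2\,x^2\sigma_j.\tag{6}$$
Combining (6) with Lemma A.2(a) yields
$$\pm\epsilon M_\ell(s)\le\ell\big(J(z_\pm)-J(z)\big)+1+E.\tag{7}$$

Let $\Delta(z)=J(z_+)+J(z_-)-2J(z)$. Adding the two inequalities in (7), each at an arbitrary state, gives
$$x\mu_j\le\ell\Delta+2+2E.$$
Using (6) at $z_+$ and then (7) at $z_-$ gives
$$\mathrm{Reg}_\ell(z,z_+)\le\ell\Delta+1+2E.$$

It remains to average $\Delta$. Lemma A.1(b), applied to the translates of $\nu$ in the two opposite directions, gives
$$\|\nu(\cdot+\epsilon v)+\nu(\cdot-\epsilon v)-2\nu\|_1\le2\epsilon^2.$$
By Lemma A.2(c), $J$ lies within $1/2$ of a constant. A change of variables therefore gives $\bar\Delta\le\epsilon^2$. Thus $\ell\bar\Delta\le1$, and both claims follow. ∎

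**Lemma C.2 (Variance across scales).** *Let $j_0=\lceil\log_2\tau\rceil\in[0,\infty]$. Then $\bar\sigma_j\le48(1+\min\{j,j_0\})^2$.*

**Proof.** Let $\ell=2^j$. Under $\mathbb E^z_{z,s}$, write $W_{2\ell}-M_{2\ell}(s)$ as
$$\big[W_\ell-M_\ell(s)\big]+\big[W_{2\ell}-W_\ell-M_\ell(s_{\ell+1})\big]+\big[M_\ell(s_{\ell+1})-\mathbb E^z_{z,s}M_\ell(s_{\ell+1})\big].$$
The first two terms are orthogonal by the Markov property, and each has variance at most $\ell\sigma_j^2$. The third has standard deviation at most $\mathrm{sp}(M_\ell)/2$. Therefore
$$\sigma_{j+1}\le\sigma_j+\frac{\mu_j}{2\sqrt2}.\tag{8}$$
Average (8), and apply (4) with $x=1/(j+1)$:
$$\bar\sigma_{j+1}\le\frac{j+2}{j+1}\,\bar\sigma_j+3(j+1).$$
Since $\sigma_0=0$, induction gives $\bar\sigma_j\le3j(j+1)$. Substituting into (4) gives $\bar\mu_j\le15(j+1)$. This proves the claim for $j\le j_0$.

Now suppose $j_0<\infty$, and put $\ell_0=2^{j_0}$. The operator $(P_z^z)^{\ell_0}$ contracts spans by a factor $1/2$, and
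$$M_{r\ell_0}=\sum_{i=0}^{r-1}(P_z^z)^{i\ell_0}M_{\ell_0}.$$
Thus $\mu_j\le2\cdot2^{-(j-j_0)/2}\mu_{j_0}$ for $j\ge j_0$. Summing (8) gives $\bar\sigma_j\le\bar\sigma_{j_0}+3\bar\mu_{j_0}\le48(j_0+1)^2$. ∎

**Proof of Lemma 1.** Write $u=\epsilon v$ with $\epsilon\ge0$. If $\epsilon=0$ or $\epsilon>1$, the claim follows from Lemma A.2(c).

Otherwise, let $\ell'\in[\ell,2\ell)$ be a power of two. Let $2^j$ be the largest power of two with $2^j\le\ell'$ and $2^j\epsilon^2\le1$. Maximality gives $\ell'/2^j\le1+2\ell'\epsilon^2$. By Lemma A.2(d) and (5),
$$\int\mathrm{Reg}_\ell(z,z+u)\nu(z)\,dz\le1+\frac{\ell'}{2^j}\big(5+2\sqrt2\,2^j\epsilon^2\bar\sigma_j\big)\le6+2\ell\epsilon^2(10+3\bar\sigma_j).$$
Lemma C.2 completes the proof. ∎

## D Regret Proofs for LPSRL

**Proof of Theorem 2.** Put $\Lambda=\log(2\min\{T,\tau\})$. The first batch costs at most $2Hb$, by Lemma A.2(c).

For $k\ge2$, let $\ell_k$ be the number of steps of batch $k$ up to time $T$. Then $\ell_k\le\min\{T,bn_k\}$. Conditioning on $\theta^*$, $\theta^k$ and the past shows that this batch contributes at most $\mathbb E\,\mathrm{Reg}_{\ell_k}(\theta^k,\theta^*)$.

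The function $\mathrm{Reg}_{\ell_k}+H$ is nonnegative, so Theorem 1 gives
$$\mathbb E\,\mathrm{Reg}_{\ell_k}(\theta^k,\theta^*)\le6(1+\gamma D)^{d/2}\int\mathsf n_{v_k}(u)\int\big(\mathrm{Reg}_{\ell_k}(\theta+u,\theta)+H\big)\tilde\lambda(\theta)\,d\theta\,du.$$
In the inner integral, substitute $z=\theta+u$. Apply Lemma 1 with shift $-u$ and density $\nu(z)=\tilde\lambda(z-u)$, whose logarithm is $L$-smooth. The inner integral is then at most $7H+CHL\ell_k\|u\|^2\Lambda^2$.

Since $L\ell_k\,d\,v_k\le bd(D+1/\gamma)$, summing over batches gives, for every $\gamma>0$,
$$R_B(T)\le CH(1+\gamma D)^{d/2}\,d\,(D+1/\gamma)\,bK_T\Lambda^2.$$
For $\gamma=1/(dD)$ we have $(1+\gamma D)^{d/2}\le\sqrt e$ and $d(D+1/\gamma)\le Cd^3\kappa^2/\varrho$. The number of Langevin iterations is at most $NK_T$. ∎

**Proof of (1).** Let $b=2$. By Lemma A.2(c) and the moment bound in Theorem 1, batch $k\ge2$ costs at most $H+2H\sqrt{(4D+d/\gamma)n_k}$. Summing over the geometric sequence of batches proves the claim. ∎

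## E Proofs of the Lower Bounds

For $\xi\sim\mathcal N(0,1)$, put $\beta(x)=\mathbb E\,\mathrm{sign}(x+\xi)$, with $\mathrm{sign}(0)=1$. This function is odd and increasing. It satisfies $x/2\le\beta(x)\le x$ on $[0,1]$, and $\beta(1)>0.68$. We also use the density bound
$$\mathbb P\Big(|G-a|\le\frac1{2\sqrt n}\Big)\le0.4\tag{9}$$
for every $a\in\mathbb R$ and every Gaussian $G$ of variance at least $1/n$.

### E.1 A Multiscale Betting Strategy

The environment will bet against the learner on a sequence of signs with unknown mean $\beta$. The next lemma gives a betting rule that earns order $\beta^2\log^2(1/|\beta|)$ per step, with bounded expected loss after any history. Put
$$F=3600,\qquad\psi(x)=\tfrac1{32}x^2\log^2(e/x),\qquad\psi(0)=0.$$
On $[0,1]$, the function $\psi$ is increasing and satisfies $\psi(x)\le x$.

**Lemma E.1.** *There is a function $g$ on finite sign strings, with $|g|\le F$, that has the following property. For each $\beta\in[-1,1]$ there is a function $\phi_\beta$ with values in $[0,F]$ such that, for every string $\omega$ and a random sign $\zeta$ of mean $\beta$,*
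$$\mathbb E\big[-g(\omega)\zeta+\phi_\beta(\omega\zeta)\big]\le\phi_\beta(\omega)-\psi(|\beta|).$$

**Proof.** For $j\ge1$, let $\epsilon_j=2^{-j}$ and define complex numbers by
$$Z_j(\emptyset)=0,\qquad Z_j(\omega\zeta)=(1-\epsilon_j^2+\mathrm i\epsilon_j\zeta)Z_j(\omega)+\epsilon_j^2.$$
The multiplier has modulus at most $1-3\epsilon_j^2/8$, so $|Z_j|\le3$ by induction. Let $Z_0(\omega)$ be the last sign of $\omega$, with $Z_0(\emptyset)=0$. Set
$$g=1200Z_0+\sum_{j\ge1}j\epsilon_j\,\mathrm{Im}Z_j.$$
Then $|g|\le1206$. For $\beta=0$ the zero potential works, so assume $\beta\ne0$.

Write $\mathcal Df(\omega)=\mathbb Ef(\omega\zeta)-f(\omega)$. Define $f_0=-\beta Z_0$ and $f_j=-\beta\,\mathrm{Im}\big(Z_j/(\epsilon_j-\mathrm i\beta)\big)$. Since $\mathcal DZ_j=-\epsilon_j(\epsilon_j-\mathrm i\beta)Z_j+\epsilon_j^2$, we obtain
$$-\beta Z_0+\mathcal Df_0=-\beta^2,\qquad-\beta\epsilon_j\mathrm{Im}Z_j+\mathcal Df_j=-\frac{\beta^2\epsilon_j^2}{\epsilon_j^2+\beta^2}.$$

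Let $k\ge0$ be the largest integer with $k2^k|\beta|\le96$, and put
$$\phi_\beta=1800+1200f_0+\sum_{j=1}^kjf_j.$$
As $|f_j|\le3|\beta|2^j$, the last sum has absolute value at most $576$. Hence $0\le\phi_\beta\le F$.

By maximality of $k$, the terms of $-\beta g$ with $j>k$ contribute at most
$$3|\beta|(k+2)2^{-k}\le\beta^2(k+1)(k+2)/16.$$
Therefore
$$-\beta g+\mathcal D\phi_\beta\le-\beta^2\Big[1200+\sum_{j=1}^k\frac{j\epsilon_j^2}{\epsilon_j^2+\beta^2}-\frac{(k+1)(k+2)}{16}\Big].$$
If $k<96$, the bracket is at least $1200-582\ge(k+1)^2/16$. If $k\ge96$, then $|\beta|\le\epsilon_j$ for all $j\le k$. The sum is then at least $k(k+1)/4$, and the bracket is again at least $(k+1)^2/16$.

Finally, $4^{k+1}\ge(k+1)2^{k+1}>96/|\beta|$. This gives $(k+1)^2\ge\frac12\log^2(e/|\beta|)$. ∎

### E.2 Proof of Theorem 3

**Construction.** We use finitely many *labels*, each with an *offset* in $[-1,1]$.

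- An *inner* label is a pair $(z,\omega)$, where $z\in T^{-1}\mathbb Z\cap[-1,1]$ and $\omega$ is a sign string of length at most $T$. Its offset is $z$.
- Two *outer* labels, $\oplus$ and $\ominus$, have offsets $1$ and $-1$.

Give each label $l$ a center $x_l\in\mathbb R$. Space the centers $2R$ apart, with $x_\ominus$ leftmost and $x_\oplus$ rightmost. Choose $R>3$ so that $\mathbb P(|\xi|\ge R-3)\le T^{-2}$. A state $s$ is *decoded* as $(l,\zeta)$, where $x_l$ is the nearest center and $\zeta=\mathrm{sign}(s-x_l)$. The state is *live* if its label is inner and its string has length less than $T$.

Each action selects a target label $l$. If that label has offset $z$, the next state is $x_l+\theta-z+\xi$. The actions are as follows.

- $\mathsf{open}(z)$ targets $(z,\emptyset)$ and costs a fee $F$.
- $\mathsf{bet}_+$ and $\mathsf{bet}_-$ target $\oplus$ and $\ominus$, with no fee.
- $\mathsf{continue}$, at a live state $((z,\omega),\zeta)$, targets $(z,\omega\zeta)$ with no fee. At other states it acts as $\mathsf{open}(0)$.

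The reward is $r(s)$ minus the fee. Here $r=-g(\omega)\zeta$ at inner states, $r=2F\zeta$ at $\oplus$, and $r=-2F\zeta$ at $\ominus$. We rescale rewards at the end.

For each $\theta$, the decoded process is a finite MDP with strictly positive transition probabilities. Its Bellman operator is a contraction in the span seminorm. Relative value iteration therefore gives a solution $(J,h)$ of the Bellman equation that is measurable in $\theta$, and this solution lifts to $\mathbb R$.

**Step 1: a one-step inequality.** Let $|\theta|\le2$. The next state is decoded to the target label with probability at least $1-T^{-2}$. On that event its sign is $\mathrm{sign}(\theta-z+\xi)$.

Define $\varphi(s)=\phi_{\beta(\theta-z)}(\omega\zeta)$ at an inner state $((z,\omega),\zeta)$, and $\varphi=0$ at outer states. Then $|r+\varphi|\le2F$. If the target is inner and has offset $z$, Lemma E.1 gives
$$\mathbb E\big[r(s')+\varphi(s')\big]-\text{fee}\le\varphi(s)-\psi\big(|\beta(\theta-z)|\big)+4F/T^2.\tag{10}$$
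The last term accounts for decoding errors. For an $\mathsf{open}$ action, the fee pays for the new potential.

If $|\theta|\le1$, then (10) also holds for the two bets. Indeed, without decoding errors their expected reward is $-2F|\beta(\theta-z)|$, and $\psi(x)\le x$.

**Step 2: lower bounds on $J$.** Let $|\theta|\ge1$, and always bet on the sign of $\theta$. The next state lies beyond the extreme center, and earns $2F$, with probability $(1+\beta(|\theta|-1))/2$. Otherwise it earns at least $-2F$. Hence
$$J(\theta)\ge2F\beta(|\theta|-1)\ge0.$$
In particular, $J(\theta)>F$ for $|\theta|\ge2$.

Let $|\theta|\le1$, and choose a grid point $z$ within $1/T$ of $\theta$. Repeat blocks consisting of $\mathsf{open}(z)$ followed by $T-1$ continuations. Without decoding errors, the expected sum of $r(s')-\text{fee}$ over a block is at least $-F-TF|\beta(\theta-z)|\ge-2F$. An error occurs in the block with probability at most $1/T$, and changes this sum by at most $5FT$. Combining the two cases,
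$$J(\theta)\ge-7F/T\qquad\text{for all }\theta.\tag{11}$$

**Step 3: bounded span.** The maximum of $\mathbb Eh(s')-\text{fee}$ over the $\mathsf{open}$ and $\mathsf{bet}$ actions does not depend on $s$. Normalize $h$ so that this maximum is zero, and put $u=h+J-r$. The Bellman equation says that $u=0$ at states that are not live. At live states it says
$$u(s)=\max\big\{0,\ \mathbb E_{\mathsf{continue}}[r(s')-J+u(s')]\big\}.\tag{12}$$
Let $u^*=\max u$.

First let $|\theta|\ge2$, and suppose that $u^*>F$. At inner states $s'$ we have $r-J+u<u^*$, because $r\le F<J$. At outer states we have $r-J+u<F<u^*$. This contradicts (12) at a maximizer of $u$. Hence $u^*\le F$.

Now let $|\theta|\le2$. Let $A_i$ be the maximum of $(u-\varphi)^+$ over inner states whose string has length $i$. Then $A_T=0$, and (10)–(12) give
$$A_i\le A_{i+1}+11F/T+u^*/T^2.$$
Thus $u^*\le12F+u^*/T$, and so $u^*\le24F$.

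In both cases $\mathrm{sp}(h)\le u^*+\mathrm{sp}(r)\le28F$.

**Step 4: regret.** Fix any learner, and let $z_t$ be the offset of its target at time $t$. For $|\theta|\le1$, summing (10) bounds its expected total reward by
$$9F-\mathbb E_\theta\sum_{t\le T}\psi\big(|\beta(\theta-z_t)|\big).$$
By (11), its regret is at least the last expectation minus $16F$. For all other $\theta$, its regret is at least $-28F$, by Lemma A.2(a).

Each transition reveals exactly one observation $\theta^*+\xi$. The posterior before action $t$ is therefore Gaussian with variance $1/t$. By (9), the event
$$|\theta^*|\le1,\qquad|\theta^*-z_t|>\frac1{2\sqrt t}$$
has probability at least $0.68-0.4\ge1/4$. Consequently,
$$R_B(T)\ge\frac14\sum_{t=1}^T\psi\Big(\frac1{4\sqrt t}\Big)-28F\ge c\log^3T-28F.$$
Dividing all rewards by $28F$ proves the theorem. ∎

### E.3 Proof of Theorem 4

The prior is $\mathcal N(0,1)$. Transition $t$ draws a fresh observation $y_t\sim\mathcal N(\theta^*,1)$, and the other coordinates of the state update deterministically. Starting at $(0,y_0)$ with $y_0=0$, the state runs through cycles of length three:
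$$(0,y_{t-1})\to(1,a,y_t)\to(2,a,y_t,y_{t+1})\to(0,y_{t+2}).$$
Here $a\in\mathbb R$ is the action taken in phase 0. Actions in the other phases have no effect. The reward is $-\mathrm{sign}(y_t-a)\,\mathrm{sign}(y_{t+1}-a)$ in phase 2, and zero otherwise.

A cycle has expected reward $-\beta(\theta-a)^2$. Assumption A holds with $J=0$ and $H=2$: take $h=0$ in phase 0, and let $h$ be the expected remaining reward of the cycle in the other phases. Assumptions B and C hold with $m=L=1$.

Let $0=e_0\le e_1\le\dots\le e_K=T$ be the batch endpoints, allowing empty batches. For $t\in(e_{k-1},e_k]$, put $q_t=1/(e_{k-1}+2)$.

Condition on the learner's random seed. The policy and endpoint of batch $k$ are determined by the first $e_{k-1}$ observations. A phase-0 action in that batch uses at most one further observation, namely $y_{t-1}$. The posterior given these observations is Gaussian with variance at least $q_t$. By (9),
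$$\mathbb E\,\beta(\theta^*-a_t)^2\ge\mathbb E\,q_t/32.$$

The sequence $q_t$ is nonincreasing, cycles start at times $1,4,7,\dots$, and at most one cycle is incomplete. Therefore
$$R_B(T)\ge\frac1{96}\,\mathbb E\sum_{t=1}^Tq_t-1.$$
On every sample path, the arithmetic–geometric mean inequality gives
$$\sum_{t=1}^Tq_t=\sum_{k=1}^K\Big(\frac{e_k+2}{e_{k-1}+2}-1\Big)\ge K\big((T/2+1)^{1/K}-1\big).$$
This proves the theorem. ∎
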